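\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{{\rm E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\title{Minimax piecewise monotone estimation\\ in every regular one-parameter exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearly isotonic regression has been extended from normal means to one-parameter exponential families, with risk bounds left as an open problem.
We determine the minimax risk of piecewise monotone estimation in every regular family, up to constants that do not depend on the family.
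Our estimator applies the pool adjacent violators algorithm on a partition chosen by an explicit information criterion, and it is computed in quadratic time.
For $n$ independent, equally weighted observations whose parameters form $m$ nondecreasing pieces, its expected Bhattacharyya distance from the fit that knows the pieces is at most $12m\log(1+n/m)$.
No condition is placed on the range of the parameters, the sizes of the jumps or the lengths of the pieces.
For $m\ge 3$, its risk is matched by a minimax lower bound in each family.
The proof rests on an exact formula for the normalizing constant of the maximized likelihood of the monotone model.
This formula also gives the exact minimax regret of online isotonic regression under logarithmic loss.
In contrast, nearly isotonic regression can be inconsistent for all values of its regularization parameter when Poisson or chi-square means have a polynomially growing range.
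\end{abstract}

\section{Introduction}
Rates, success probabilities and variances often follow a monotone trend that is interrupted at a few unknown points.
Without interruptions, the maximum likelihood estimate is given by the pool adjacent violators algorithm (PAVA) \citep{rwd88}, and its risk for normal means is well understood \citep{zhang02}.
To allow interruptions, \cite{tht11} replaced the order constraint by a penalty on downward steps.
This method is called nearly isotonic regression.
\cite{mm21} extended it to one-parameter exponential families and tuned it by a heuristic information criterion.
They asked for risk bounds and for a criterion with firmer justification, pointing out that the number of parameters grows with the sample size.

For $n$ normal means with $m$ monotone pieces and total variation $V$ inside the pieces, \cite{minami20} showed that the minimax sum of squared errors is of order $(nV^2)^{1/3}+m\log(en/m)$.
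His rate-optimal estimator is not computationally efficient, and his bound for nearly isotonic regression needs a growth condition and loses a logarithmic factor.
For other families, reduction to the normal case requires the means to stay in a fixed compact range \citep{bcz10}.
The closest results without such a restriction are those of \cite{bc24} and \cite{chen24} on $\rho$-estimators.
Their constants do not depend on the family, and their estimators are robust.
However, their bounds lose logarithmic factors on nonparametric classes, and we know of no polynomial-time algorithm for these estimators in the present problem.

Here we solve the problem for all regular families at once.
Let $\nu$ be a $\sigma$-finite measure on $\mathbb{R}$ that is not concentrated at one point, and let
\[
P_t(\rmd x)=\exp(tx-\psi(t))\,\nu(\rmd x),\qquad t\in\Theta=\{t:\psi(t)<\infty\}.
\]
Throughout, the family is \emph{regular}, which means that $\Theta$ is nonempty and open.
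We observe independent $X_1,\dots,X_n$, where $X_i$ is the sum of $w_i$ independent draws from $P_{\theta_i}$ and the weights $w_i$ are known positive integers.
This covers normal and Poisson observations, binomial observations with $w_i$ trials, and scaled chi-square observations with $w_i$ degrees of freedom.
Accuracy is measured by the Bhattacharyya and Hellinger losses
\[
B(s,t)=\sum_{i=1}^n w_i\,\rho(s_i,t_i),\qquad H^2(s,t)=\sum_{i=1}^n w_i\big(1-e^{-\rho(s_i,t_i)}\big),
\]
where
\[
\rho(u,v)=-\log\int\sqrt{\rmd P_u\,\rmd P_v}=\frac{\psi(u)+\psi(v)}{2}-\psi\Big(\frac{u+v}{2}\Big).
\]
Note that $H$ is a metric and $H^2\le B$.
For normal means, $8B$ is the sum of squared errors.

For unit weights, our results are as follows.
We give an estimator, computable in $O(n^2)$ operations, whose expected distance $B$ from the PAVA fit on the true nondecreasing pieces is at most $12m\log(1+n/m)$ (Theorem~\ref{th:upper}).
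It satisfies
\begin{equation}\label{eq:intro}
\E_\theta[B(\theta,\hat\theta)]\le\frac78\,(nV^2)^{1/3}+12m\log\Big(1+\frac nm\Big)
\end{equation}
in every regular family, where $V$ is the variation inside the pieces measured in the Fisher metric.
Neither $m$ nor $V$ is used by the estimator.
A sharper form of \eqref{eq:intro} is minimax optimal in \emph{each} family, up to absolute constants, when $m\ge3$ (Theorem~\ref{th:minimax}).
That form involves the Shtarkov integral of the monotone model, which we compute exactly (Theorem~\ref{th:exact}).

Several ingredients are classical.
The link between PAVA blocks and the cycles of a permutation goes back to \cite{sa54}, \cite{spitzer56} and \cite{brunk64}; see \cite{sgp19} for related distribution-free results on isotonic least squares.
For the normal family, the Shtarkov integral is a sum of intrinsic volumes \citep{mourtada23}, and our formula reduces to a computation of \cite{gv01}.
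Bounding a statistical risk by a code length follows \cite{barron91} and \cite{gm19}.

Section~\ref{sec:method} defines the estimator and derives the exact formula.
Section~\ref{sec:risk} gives the upper and lower risk bounds and a comparison with nearly isotonic regression.
Section~\ref{sec:app} treats sequences with peaks and sequential prediction, and Section~\ref{sec:concl} concludes.
The more technical proofs are collected in the Appendix.

\section{Proposed method}\label{sec:method}
\subsection{Estimation algorithm}
Write $\ell_i(u)=uX_i-w_i\psi(u)$, and let $\ell(t)=\sum_i\ell_i(t_i)$ be the log-likelihood.
Then
\begin{equation}\label{eq:mid}
B(s,t)=\ell\Big(\frac{s+t}{2}\Big)-\frac{\ell(s)+\ell(t)}{2},\qquad s,t\in\Theta^n.
\end{equation}
For an interval $J$ of indices, put $w(J)=\sum_{i\in J}w_i$ and $\bar X_J=\sum_{i\in J}X_i/w(J)$.
Let $M(J)$ be the supremum of $\sum_{i\in J}\ell_i(t_i)$ over nondecreasing $t\in\Theta^J$.
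It is given by
\begin{equation}\label{eq:pava}
M(J)=\sum_A w(A)\,\psi^*(\bar X_A),\qquad\psi^*(y)=\sup_{u\in\Theta}\,(uy-\psi(u)),
\end{equation}
where $A$ runs over the blocks of the weighted PAVA on $J$, and the fitted parameter on $A$ is $(\psi')^{-1}(\bar X_A)$ \citep[Section~1.5]{rwd88}.

A partition always means a partition of $\{1,\dots,n\}$ into intervals, which we call pieces.
For a partition $\cJ$, let $\tilde\theta_\cJ$ be the concatenation of the PAVA fits on its pieces.
We define the information criterion
\[
{\rm IC}(\cJ)=-\sum_{J\in\cJ}M(J)+16\,\Lambda(\cJ),\qquad\Lambda(\cJ)=\sum_{J\in\cJ}\log(1+w(J)).
\]
The proposed estimator is $\hat\theta=\tilde\theta_{\hat\cJ}$, where $\hat\cJ$ minimizes ${\rm IC}$.
Logarithms of segment lengths also appear in the criterion of \cite{zs07} for piecewise constant normal means.

\begin{algo}\label{alg}
\mbox{}
\begin{itemize}
\item Set $F(0)=0$ and $F(1)=\dots=F(n)=\infty$.
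\item For $p=0,\dots,n-1$, start from an empty list of blocks, and for $q=p+1,\dots,n$:
\begin{itemize}
\item Append the block $\{q\}$. While the last block has a smaller mean than the one before it, pool the two.
\item Update the running sum \eqref{eq:pava} to obtain $M(J)$ for $J=\{p+1,\dots,q\}$.
\item If $F(p)-M(J)+16\log(1+w(J))<F(q)$, store this value in $F(q)$ and record $p$ as the predecessor of $q$.
\end{itemize}
\item Follow the predecessors from $n$ to obtain $\hat\cJ$, and return $\tilde\theta_{\hat\cJ}$.
\end{itemize}
\end{algo}

By induction, $F(q)$ is the minimum of the criterion for the first $q$ observations.
Fewer than $n$ poolings occur for each $p$.
Thus Algorithm~\ref{alg} uses $O(n^2)$ arithmetic operations and evaluations of $\psi^*$ and $\log$.
Similar recursions for least squares were used by \cite{dp91} and \cite{stout08}.

\begin{remark}\label{rem:boundary}
By regularity, $\psi'(\Theta)$ is the interior of the convex hull of the support of $\nu$ \citep[Theorem~3.6]{brown86}.
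Almost surely, a block mean lies in this set or is an endpoint that is an atom of $\nu$, as with a run of Poisson zeros.
In the second case the fitted parameter is $\pm\infty$, and it stands for the point mass at that atom.
Truncate a fit to compact intervals increasing to $\Theta$.
The truncated fits are monotone on the same pieces, their distributions converge in total variation, and their log-likelihoods converge to the finite value $\ell(\tilde\theta_\cJ):=\sum_{J\in\cJ}M(J)$.
The inequalities below are derived for vectors in $\Theta^n$ and extend to such fits by this limit.
\end{remark}

\subsection{Complexity of the monotone model}
For a nonempty interval $I\subset\Theta$, let
\[
G_n(x)=\sup_{t_1\le\dots\le t_n,\ t_i\in I}\ \sum_{i=1}^n(t_ix_i-\psi(t_i)),\qquad S_n(I)=\int e^{G_n(x)}\,\nu^{\otimes n}(\rmd x),
\]
and $S_0(I)=1$.
This is the integral of \cite{shtarkov87}.
For a smooth model of fixed dimension, its logarithm is the complexity term of the minimum description length criterion \citep{rissanen96}.
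Although our model has dimension $n$, the next lemma reduces it to one-parameter models.
It is proved in Appendix~\ref{app:cycle}.

\begin{lemma}\label{lem:cycle}
Let $I$ be compact, $g(y)=\max_{u\in I}(uy-\psi(u))$ and $s>0$.
Let $\mu$ be a $\sigma$-finite measure on $\mathbb{R}$ for which all
\[
a_k=\int\exp\Big(sk\,g\Big(\frac{x_1+\dots+x_k}{k}\Big)\Big)\,\mu^{\otimes k}(\rmd x)
\]
are finite.
Then, as formal power series,
\[
1+\sum_{n\ge1}z^n\int e^{sG_n}\,\rmd\mu^{\otimes n}=\exp\Big(\sum_{k\ge1}\frac{a_kz^k}{k}\Big).
\]
\end{lemma}

Let $T_k$ denote a sum of $k$ independent draws from $P_u$, and define
\[
d_k(I)=\int_I\E_u\big[(T_k-k\psi'(u))_+\big]\,\rmd u,\qquad V(I)=\int_I\sqrt{\psi''(u)}\,\rmd u .
\]
Thus $V(I)$ is the length of $I$ in the Fisher metric.
It is finite when $I$ is compact.

\begin{theorem}\label{th:exact}
If $V=V(I)<\infty$, then
\begin{equation}\label{eq:gf}
\sum_{n\ge0}S_n(I)z^n=\frac{1}{1-z}\exp\Big(\sum_{k\ge1}\frac{d_k(I)z^k}{k}\Big),
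\end{equation}
or equivalently $nS_n(I)=\sum_{k=1}^n(1+d_k(I))S_{n-k}(I)$.
Moreover, $\log S_n(I)\le\frac74(nV^2)^{1/3}$ for every $n$, and for fixed $I$ with $V>0$,
\[
\log S_n(I)=\Big(\frac32+o(1)\Big)(nV^2)^{1/3}\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
First let $I=[a,b]$.
The joint density $p_u$ of $k$ draws is log-concave in $u$, so
\[
\max_{a\le u\le b}p_u=p_a+\int_a^b(\partial_up_u)_+\,\rmd u=p_a+\int_a^b(T_k-k\psi'(u))_+\,p_u\,\rmd u .
\]
Hence $a_k=1+d_k(I)$ in Lemma~\ref{lem:cycle} with $s=1$ and $\mu=\nu$, which gives \eqref{eq:gf}.
Other intervals follow by monotone convergence, and the recursion follows by differentiating in $z$.

Write $D(z)=\sum_kd_kz^k/k$ and $e^{D(z)}=\sum_jc_jz^j$.
Then $c_j\ge0$ and $S_n(I)=\sum_{j\le n}c_j$, so
\begin{equation}\label{eq:chernoff}
\log S_n(I)\le ns+D(e^{-s})\qquad(s>0).
\end{equation}
The positive part of a centered variable has mean at most half its standard deviation.
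Thus $d_k\le V\sqrt k/2$ and $D(e^{-s})\le(V/2)\sqrt{\pi/s}$.
Minimizing over $s$ gives the bound $3(\pi/16)^{1/3}(nV^2)^{1/3}\le\frac74(nV^2)^{1/3}$.

The central limit theorem, uniform integrability and dominated convergence give $d_k\sim V\sqrt{k/(2\pi)}$.
Hence $D(e^{-s})\sim V(2s)^{-1/2}$ as $s\to0$, and \eqref{eq:chernoff} with $s=(V/n)^{2/3}/2$ gives the asymptotic upper bound.
For the lower bound, fix $0<r<1$ and put $s=(V/(rn))^{2/3}/2$.
Let $Y$ take the value $j$ with probability $c_je^{-sj-D(e^{-s})}$.
Its mean is $\sum_kd_ke^{-sk}\sim V(2s)^{-3/2}=rn$, and its variance is $\sum_kkd_ke^{-sk}=O(n^{5/3})$.
So $Y/n\to r$ in probability, and
\[
\log S_n(I)=D(e^{-s})+\log\E\big[e^{sY}1\{Y\le n\}\big]\ge\Big(\frac32-o(1)\Big)(rnV^2)^{1/3}.
\]
Letting $r\uparrow1$ completes the proof.
\end{proof}

\section{Risk bounds}\label{sec:risk}
\subsection{Upper bound}
The estimator is not restricted to a compact range, whereas $S_n(\Theta)$ may be infinite.
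We therefore bound separately the likelihood that can be gained by leaving the true range.
For an interval $A$ of indices, put $a_A=\min_{i\in A}\theta_i$, $b_A=\max_{i\in A}\theta_i$ and $I_A=[a_A,b_A]$.
Define
\[
U_A=\sup_{t\ge b_A}\sum_{i\in A}\big(\ell_i(t_i)-\ell_i(b_A)\big),\qquad
L_A=\sup_{t\le a_A}\sum_{i\in A}\big(\ell_i(t_i)-\ell_i(a_A)\big),
\]
where both suprema are over nondecreasing $t\in\Theta^A$.
The following bounds depend on neither the family nor $\theta$.
Their proof is in Appendix~\ref{app:excess}.

\begin{lemma}\label{lem:excess}
For every $\theta\in\Theta^n$,
\[
\E_\theta[e^{U_A/2}]\le1+w(A),\quad\E_\theta[e^{L_A/2}]\le1+w(A),\quad\E_\theta[e^{(U_A+L_A)/2}]\le(1+w(A))^2 .
\]
The same holds if the suprema are taken over nonincreasing sequences.
\end{lemma}

This leads to our main result.

\begin{theorem}\label{th:upper}
Let $\theta\in\Theta^n$ be nondecreasing on each piece of a partition $\cJ$, and put
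\[
R(\theta,\cJ)=\frac12\sum_{J\in\cJ}\log S_{w(J)}(I_J)+12\Lambda(\cJ).
\]
Then
\[
\E_\theta[B(\tilde\theta_\cJ,\hat\theta)]\le12\Lambda(\cJ),\qquad\E_\theta[B(\theta,\hat\theta)]\le R(\theta,\cJ).
\]
More strongly,
\begin{equation}\label{eq:expmom}
\E_\theta\exp\Big(\frac12\big(B(\tilde\theta_\cJ,\hat\theta)-12\Lambda(\cJ)\big)\Big)\le1,\qquad
\E_\theta\exp\Big(\frac25\big(B(\theta,\hat\theta)-R(\theta,\cJ)\big)\Big)\le1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of sequences that, on each $J\in\cJ$, are nondecreasing with values in $I_J$.
Put $\ell^\circ=\max_{\mathcal C}\ell$.
Split each $X_i$ into its $w_i$ summands.
Allowing a separate parameter for each summand can only increase the maximum, so the definition of $S_n$ gives
\begin{equation}\label{eq:inside}
\E_\theta[e^{\ell^\circ-\ell(\theta)}]\le\prod_{J\in\cJ}S_{w(J)}(I_J).
\end{equation}

For a partition $\cJ'$, let $\cJ\wedge\cJ'$ be the common refinement, and put $Q(\cJ')=\sum_{A\in\cJ\wedge\cJ'}(U_A+L_A)$.
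We claim that
\begin{equation}\label{eq:clip}
\ell(t)\le\ell^\circ+Q(\cJ')\quad\text{whenever $t$ is nondecreasing on each piece of }\cJ\wedge\cJ'.
\end{equation}
For $i\in A$, let $\bar t_i$ be the point of $I_A$ nearest to $t_i$.
If $A$ precedes $A'$ in the same piece of $\cJ$, then $b_A\le a_{A'}$.
Hence $\bar t\in\mathcal C$.
Also,
\begin{equation}\label{eq:split}
\ell_i(t_i)=\ell_i(\bar t_i)+\big(\ell_i(\max(t_i,b_A))-\ell_i(b_A)\big)+\big(\ell_i(\min(t_i,a_A))-\ell_i(a_A)\big).
\end{equation}
Summing over $i$ proves \eqref{eq:clip}.

Now put
\[
Z=\max_{\cJ'}\big(Q(\cJ')-8\Lambda(\cJ')\big)+8\Lambda(\cJ).
\]
By the definition of $\hat\cJ$,
\[
\ell^\circ\le\ell(\tilde\theta_\cJ)\le\ell(\hat\theta)+16\Lambda(\cJ)-16\Lambda(\hat\cJ).
\]
Both $(\tilde\theta_\cJ+\hat\theta)/2$ and $(\theta+\hat\theta)/2$ are nondecreasing on each piece of $\cJ\wedge\hat\cJ$.
Therefore \eqref{eq:mid}, \eqref{eq:clip} and Remark~\ref{rem:boundary} yield
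\begin{align}
B(\tilde\theta_\cJ,\hat\theta)&\le\ell^\circ+Q(\hat\cJ)-\tfrac12\ell(\tilde\theta_\cJ)-\tfrac12\ell(\hat\theta)\le Z,\label{eq:b1}\\
B(\theta,\hat\theta)&\le\ell^\circ+Q(\hat\cJ)-\tfrac12\ell(\theta)-\tfrac12\ell(\hat\theta)\le\tfrac12(\ell^\circ-\ell(\theta))+Z.\label{eq:b2}
\end{align}

It remains to bound $Z$.
Every piece of $\cJ\wedge\cJ'$ is contained in a piece of $\cJ$ or $\cJ'$ with the same right endpoint.
This assignment is injective, so $\Lambda(\cJ\wedge\cJ')\le\Lambda(\cJ)+\Lambda(\cJ')$.
Since $\sum_{k\ge1}(1+k)^{-2}<1$, induction on $n$, summing over the length of the last piece, gives
\begin{equation}\label{eq:kraft}
\sum_{\cJ'}e^{-2\Lambda(\cJ')}\le\sum_{\cJ'}\prod_{J\in\cJ'}(1+|J|)^{-2}\le1 .
\end{equation}
By Lemma~\ref{lem:excess} and the independence of disjoint pieces,
\[
\E_\theta[e^{Z/2}]\le\sum_{\cJ'}\exp\big(2\Lambda(\cJ\wedge\cJ')-4\Lambda(\cJ')+4\Lambda(\cJ)\big)\le e^{6\Lambda(\cJ)}.
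\]
With \eqref{eq:b1}, this is the first inequality in \eqref{eq:expmom}.
By \eqref{eq:b2}, H\"older's inequality and \eqref{eq:inside},
\[
\E_\theta[e^{2B(\theta,\hat\theta)/5}]\le\big(\E_\theta[e^{\ell^\circ-\ell(\theta)}]\big)^{1/5}\big(\E_\theta[e^{Z/2}]\big)^{4/5}\le e^{2R(\theta,\cJ)/5},
\]
which is the second.
The bounds on the expectations follow from Jensen's inequality.
\end{proof}

The partition $\cJ$ need not be the coarsest one, and its change-points need not be detectable.
By the triangle inequality,
\[
\Big|\sqrt{\E_\theta[H^2(\theta,\hat\theta)]}-\sqrt{\E_\theta[H^2(\theta,\tilde\theta_\cJ)]}\Big|\le\sqrt{12\Lambda(\cJ)} .
\]
So the ratio of the two risks tends to one whenever the risk with known pieces is of larger order than $\Lambda(\cJ)$.

\begin{corollary}\label{cor:rate}
In Theorem~\ref{th:upper}, suppose that $\cJ$ has at most $m$ pieces.
Put $W=\sum_iw_i$ and $V=\sum_{J\in\cJ}V(I_J)$.
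Then
\[
\E_\theta[B(\theta,\hat\theta)]\le\frac78(WV^2)^{1/3}+12m\log\Big(1+\frac Wm\Big).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:exact} and H\"older's inequality to the first term of $R(\theta,\cJ)$.
For the second, use the concavity of the logarithm and the fact that $m\log(1+W/m)$ increases with $m$.
\end{proof}

The next corollary covers sequences that are only close to having few pieces.
Here $\KL(\theta^*,\theta)$ is the Kullback--Leibler divergence of the law of the data under $\theta^*$ from that under $\theta$.

\begin{corollary}
For every $\theta^*\in\Theta^n$ and every pair $(\theta,\cJ)$ as in Theorem~\ref{th:upper},
\[
\E_{\theta^*}[H^2(\theta^*,\hat\theta)]\le6\,\KL(\theta^*,\theta)+2R(\theta,\cJ).
\]
\end{corollary}
\begin{proof}
The inequality $\E_{\theta^*}[f]\le\KL(\theta^*,\theta)+\log\E_\theta[e^f]$ and \eqref{eq:expmom} give $\E_{\theta^*}[B(\theta,\hat\theta)]\le R(\theta,\cJ)+\frac52\KL(\theta^*,\theta)$.
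Combine this with $H^2(\theta^*,\hat\theta)\le2B(\theta^*,\theta)+2B(\theta,\hat\theta)$ and $2B(\theta^*,\theta)\le\KL(\theta^*,\theta)$.
\end{proof}

\subsection{Minimax optimality}
For a compact interval $I\subset\Theta$, let $\mathcal P_n(m,I)$ be the set of sequences with at most $m$ pieces, each of which is either nondecreasing with values in $I$ or constant with any value in $\Theta$.
The following theorem shows that $S_n(I)$ governs the minimax risk in each family.
It and its corollary are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:minimax}
There are absolute constants $c,C>0$ with the following property.
Take any regular family with unit weights, any compact interval $I\subset\Theta$ and any $3\le m\le n$, and put
\[
r=\min\Big\{n,\ m\log S_{\lfloor n/m\rfloor}(I)+m\log\frac{en}{m}\Big\}.
\]
Then, with the infimum taken over all estimators,
\[
cr\le\inf_{\check\theta}\sup_{\theta\in\mathcal P_n(m,I)}\E_\theta[H^2(\theta,\check\theta)]\le\sup_{\theta\in\mathcal P_n(m,I)}\E_\theta[B(\theta,\hat\theta)]\le Cr .
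\]
If $I=[a,b]$ satisfies $\rho(a,b)\ge1$, the same holds for $\mathcal P_n(m,I)\cap I^n$.
\end{theorem}

For the standard families the rate takes an explicit form.

\begin{corollary}\label{cor:standard}
Consider the normal, Poisson, Bernoulli or scaled $\chi^2(1)$ family with unit weights.
Let $3\le m\le n$ and $V\ge0$, with $V<\pi m$ in the Bernoulli case.
Over the sequences with at most $m$ nondecreasing pieces and $\sum_JV(I_J)\le V$, the minimax risk under either $B$ or $H^2$ is, up to absolute constants,
\[
\min\Big\{n,\ (nV^2)^{1/3}+m\log\frac{en}{m}\Big\},
\]
and $\hat\theta$ attains this order.
\end{corollary}

The normal case recovers the rate of \cite{minami20}, now with a quadratic-time estimator.
In the other cases, the means may be arbitrarily close to the ends of their range.

\subsection{Comparison with nearly isotonic regression}
The estimator $\hat\theta_\lambda$ of \cite{mm21} maximizes $\ell(t)-\lambda\sum_i(t_i-t_{i+1})_+$.
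Its fitted means do not depend on the family, a property that also holds for taut strings \citep{dk09}.
As a result, one value of $\lambda$ has to serve all noise levels present in the data.

\begin{proposition}\label{prop:fail}
Consider the Poisson or scaled $\chi^2(1)$ family with unit weights and even $n$.
Let the mean be $n^4$ for $i\le n/2$ and $1$ for $i>n/2$.
There is an absolute constant $c>0$ such that
\[
{\rm P}_\theta\Big(\inf_{\lambda\ge0}H^2(\theta,\hat\theta_\lambda)\ge cn\Big)\to1,
\]
whereas $\E_\theta[B(\theta,\hat\theta)]\le24\log(1+n/2)$.
\end{proposition}

\begin{proof}
The last bound is Corollary~\ref{cor:rate} with $m=2$ and $V=0$.
The fitted means $\hat\eta_i$ of $\hat\theta_\lambda$ satisfy the subgradient condition
\[
\hat\eta_i=X_i-\lambda(\xi_i-\xi_{i-1}),\qquad\xi_i\in[0,1],\quad\xi_0=\xi_n=0,
\]
with $\xi_i=1$ if $\hat\eta_i>\hat\eta_{i+1}$ and $\xi_i=0$ if $\hat\eta_i<\hat\eta_{i+1}$ \citep[proof of Theorem~1]{mm21}.
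Let $\sigma\ge n^2$ be the standard deviation in the first half.
With probability tending to one, the first half has sum at least $4n$, and a fixed positive fraction of its observations exceed $n^4+\sigma$.
We work on this event, with $n\ge8$.

If $\lambda\le4n$, then $|\hat\eta_i-X_i|\le\sigma/2$.
So a fixed fraction of the first half has $\hat\eta_i\ge n^4+\sigma/2$.

If $\lambda>4n$, fix $i>n/2$, and let $\{p,\dots,q\}$ be the maximal interval containing $i$ on which $\hat\eta\le\hat\eta_i$.
Then $\xi_q=0$, and $\xi_{p-1}=1$ unless $p=1$.
Since the observations are nonnegative, summation gives
\[
(q-p+1)\hat\eta_i\ge\sum_{j=p}^qX_j+\lambda\xi_{p-1}\ge4n .
\]
So $\hat\eta_i\ge4$ throughout the second half.
In either case, a fixed fraction of the coordinates each contribute at least a positive constant to $H^2$.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Sequences with peaks}
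A unimodal or multimodal sequence has both increasing and decreasing pieces.
Call a partition \emph{directed} if each piece is labeled nondecreasing or nonincreasing, and let $\tilde\theta_\cJ$ be the PAVA fit that respects the labels.
Let $\hat\theta^\pm$ be the fit that minimizes $-\ell(\tilde\theta_\cJ)+24\Lambda(\cJ)$ over directed partitions.
It is computed in quadratic time by running Algorithm~\ref{alg} with one list of blocks for each direction and with $24$ in place of $16$.

\begin{theorem}\label{th:peaks}
Let $\theta\in\Theta^n$ respect a directed partition $\cJ$.
Then
\[
\E_\theta[H^2(\tilde\theta_\cJ,\hat\theta^\pm)]\le36\Lambda(\cJ),\qquad
\E_\theta[H^2(\theta,\hat\theta^\pm)]\le\sum_{J\in\cJ}\log S_{w(J)}(I_J)+76\Lambda(\cJ).
\]
\end{theorem}

The proof is in Appendix~\ref{app:peaks}.
Enlarging a class preserves its lower bound.
Hence the rates in Theorem~\ref{th:minimax} and Corollary~\ref{cor:standard} remain the minimax rates under $H^2$ when pieces of both directions are allowed, and $\hat\theta^\pm$ attains them.

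\subsection{Sequential prediction}
Suppose that a forecaster knows $n$, announces a density for each observation before seeing it, and suffers logarithmic loss.
The regret is the total loss minus that of the best parameter sequence in a given class.
The minimax regret over all data sequences is the logarithm of the Shtarkov integral of the class \citep{shtarkov87}.
Thus Theorem~\ref{th:exact} gives it exactly for nondecreasing sequences in $I$.

For binary data with $I=\Theta$, this is online isotonic regression with entropic loss, for which \cite{kkm16} obtained regret $O(n^{1/3}\log^{2/3}n)$.
In this case $V(I)=\pi$ and
\[
1+d_k=\sum_{j=0}^k\binom kj\Big(\frac jk\Big)^j\Big(1-\frac jk\Big)^{k-j}.
\]
The recursion gives $S_1=2$, $S_2=13/4$, $S_3=259/54$, and the minimax regret is
\[
\log S_n=\Big(\frac32\,\pi^{2/3}+o(1)\Big)n^{1/3}.
\]
The order in which the indices are revealed does not matter, because the normalized maximum likelihood distribution can be conditioned in any order.
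The sharp constant extends to several pieces.

\begin{corollary}
Fix a regular family and an interval $I$ with $0<V(I)<\infty$.
If $m\ge1$ and $m/n\to0$, the minimax regret against sequences in $I^n$ with at most $m$ nondecreasing pieces is $(3/2+o(1))(nm^2V(I)^2)^{1/3}$.
\end{corollary}
\begin{proof}
By \eqref{eq:gf}, $S_k(I)$ is nondecreasing in $k$.
So one partition into nearly equal pieces shows that the Shtarkov integral is at least $S_{\lfloor n/m\rfloor}(I)^m$.
It is at most $\sum_\cJ\prod_{J\in\cJ}S_{|J|}(I)$, a sum with at most $(en/m)^m$ terms.
For each $\varepsilon>0$, Theorem~\ref{th:exact} gives a constant $K_\varepsilon$ with $\log S_k(I)\le(3/2+\varepsilon)(kV(I)^2)^{1/3}+K_\varepsilon$ for all $k$.
The claim follows from $\sum_J|J|^{1/3}\le(nm^2)^{1/3}$ and $m\log(en/m)=o((nm^2)^{1/3})$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We showed that PAVA, combined with one explicit information criterion, attains the minimax risk of piecewise monotone estimation up to absolute constants in every regular one-parameter exponential family.
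The lower bound was proved for unit weights and at least three pieces.
A single combinatorial identity controls both the complexity of a monotone piece and the likelihood gained from false change-points.

The penalty constant $16$ comes from the proof and is probably larger than is needed in practice.
Our results concern estimation, and they do not assert that the change-points themselves are recovered.
The identity in Lemma~\ref{lem:cycle} relies on exchangeability along a chain.
Non-integer weights and partial orders therefore require further arguments.

\begin{thebibliography}{99}

\bibitem[Baraud and Chen(2024)]{bc24}
Baraud, Y. and J. Chen (2024). Robust estimation of a regression function in exponential families. \emph{J. Statist. Plann. Inference} 233. arXiv:2011.01657.

\bibitem[Barron and Cover(1991)]{barron91}
Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

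\bibitem[Brown(1986)]{brown86}
Brown, L. D. (1986). \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics.

\bibitem[Brown et~al.(2010)]{bcz10}
Brown, L. D., T. T. Cai, and H. H. Zhou (2010). Nonparametric regression in exponential families. \emph{Ann. Statist.} 38, 2005--2046.

\bibitem[Brunk(1964)]{brunk64}
Brunk, H. D. (1964). A generalization of Spitzer's combinatorial lemma. \emph{Z. Wahrsch. Verw. Gebiete} 2, 395--405.

\bibitem[Chen(2024)]{chen24}
Chen, J. (2024). Estimating a regression function in exponential families by model selection. \emph{Bernoulli} 30.

\bibitem[Demetriou and Powell(1991)]{dp91}
Demetriou, I. C. and M. J. D. Powell (1991). Least squares smoothing of univariate data to achieve piecewise monotonicity. \emph{IMA J. Numer. Anal.} 11, 411--432.

\bibitem[D\"umbgen and Kovac(2009)]{dk09}
D\"umbgen, L. and A. Kovac (2009). Extensions of smoothing via taut strings. \emph{Electron. J. Stat.} 3, 41--75.

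\bibitem[Gao and Vitale(2001)]{gv01}
Gao, F. and R. A. Vitale (2001). Intrinsic volumes of the Brownian motion body. \emph{Discrete Comput. Geom.} 26, 41--50.

\bibitem[Gr\"unwald and Mehta(2019)]{gm19}
Gr\"unwald, P. D. and N. A. Mehta (2019). A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. In \emph{Algorithmic Learning Theory}.

\bibitem[Kot{\l}owski et~al.(2016)]{kkm16}
Kot{\l}owski, W., W. M. Koolen, and A. Malek (2016). Online isotonic regression. In \emph{Conference on Learning Theory}.

\bibitem[Matsuda and Miyatake(2021)]{mm21}
Matsuda, T. and Y. Miyatake (2021). Piecewise monotone estimation in one-parameter exponential family. arXiv:2108.13010.

\bibitem[Minami(2020)]{minami20}
Minami, K. (2020). Estimating piecewise monotone signals. \emph{Electron. J. Stat.} 14, 1508--1576.

\bibitem[Mourtada(2023)]{mourtada23}
Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

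\bibitem[Rissanen(1996)]{rissanen96}
Rissanen, J. (1996). Fisher information and stochastic complexity. \emph{IEEE Trans. Inform. Theory} 42, 40--47.

\bibitem[Robertson et~al.(1988)]{rwd88}
Robertson, T., F. T. Wright, and R. L. Dykstra (1988). \emph{Order Restricted Statistical Inference}. Wiley.

\bibitem[Shtarkov(1987)]{shtarkov87}
Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 175--186.

\bibitem[Soloff et~al.(2019)]{sgp19}
Soloff, J. A., A. Guntuboyina, and J. Pitman (2019). Distribution-free properties of isotonic regression. \emph{Electron. J. Stat.} 13, 3243--3253.

\bibitem[Sparre Andersen(1954)]{sa54}
Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Math. Scand.} 2, 195--223.

\bibitem[Spitzer(1956)]{spitzer56}
Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.

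\bibitem[Stout(2008)]{stout08}
Stout, Q. F. (2008). Unimodal regression via prefix isotonic regression. \emph{Comput. Statist. Data Anal.} 53, 289--297.

\bibitem[Tibshirani et~al.(2011)]{tht11}
Tibshirani, R. J., H. Hoefling, and R. Tibshirani (2011). Nearly-isotonic regression. \emph{Technometrics} 53, 54--61.

\bibitem[Tsybakov(2009)]{tsybakov09}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Zhang(2002)]{zhang02}
Zhang, C.-H. (2002). Risk bounds in isotonic regression. \emph{Ann. Statist.} 30, 528--555.

\bibitem[Zhang and Siegmund(2007)]{zs07}
Zhang, N. R. and D. O. Siegmund (2007). A modified Bayes information criterion with applications to the analysis of comparative genomic hybridization data. \emph{Biometrics} 63, 22--32.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
Suppose first that distinct nonempty subsets $A\subset\{1,\dots,n\}$ have distinct means $\bar x_A$.
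The PAVA blocks of $x$ are the linear pieces of the greatest convex minorant of its partial sums.
They form the unique partition with two properties: the block means increase, and every proper initial segment of a block has a larger mean than the block.

For nondecreasing $t$, summation by parts and the second property give $\sum_{i\in A}t_i(x_i-\bar x_A)\le0$ on each block $A$.
Thus $G_n(x)\le\sum_A|A|g(\bar x_A)$.
Equality holds, because the maximizer in the definition of $g(y)$ is nondecreasing in $y$.

Now fix a division of $\{1,\dots,n\}$ into arbitrary nonempty sets, and count the orderings of $x_1,\dots,x_n$ that have these sets as their blocks.
The first property fixes the order of the sets.
Within a set $A$, each cyclic order has exactly one rotation with the second property.
It is the one that starts just after the unique minimum of the partial sums of $x_i-\bar x_A$.
The count is therefore $\prod_A(|A|-1)!$, which is also the number of permutations whose cycles are these sets.
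Hence
\[
\sum_\sigma\exp\big(sG_n(x_{\sigma(1)},\dots,x_{\sigma(n)})\big)=\sum_\tau\ \prod_{A\text{ a cycle of }\tau}\exp\big(s|A|g(\bar x_A)\big),
\]
where $\sigma$ and $\tau$ run over all permutations.
Both sides are continuous in $x$, so the identity holds on all of $\mathbb{R}^n$, including points with ties.

Integration gives $n!\int e^{sG_n}\rmd\mu^{\otimes n}=\sum_\tau\prod_Aa_{|A|}$.
There are $n!/\prod_k(k^{j_k}j_k!)$ permutations with $j_k$ cycles of length $k$ for each $k$.
The generating function is therefore $\prod_k\sum_{j\ge0}(a_kz^k/k)^j/j!$, as claimed. \qed

\section{Proof of Lemma~\ref{lem:excess}}\label{app:excess}
Splitting each observation into its summands can only increase $U_A$.
So it suffices to treat $N=w(A)$ observations with unit weights.
Put $b=b_A$.
The variable $U_A$ is nondecreasing in each observation, and $P_u$ is stochastically increasing in $u$.
We may thus assume that all observations have law $P_b$.

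Restrict the supremum to $I=[b,b']$ with $b<b'\in\Theta$.
Apply Lemma~\ref{lem:cycle} with $s=1/2$ and $\mu(\rmd x)=e^{-(bx-\psi(b))/2}P_b(\rmd x)$.
The coefficient of $z^N$ is then $\E[e^{U_A/2}]$ for the restricted supremum, and $a_k=\E_b[e^{\phi(T_k)/2}]$, where
\[
\phi(y)=\max_{b\le u\le b'}\big((u-b)y-k\psi(u)+k\psi(b)\big).
\]
This function is continuous, nondecreasing and unbounded, and it vanishes for $y\le k\psi'(b)$.
For $x>0$, let $y_x$ be the smallest point with $\phi(y_x)=x$, and let $u_x$ attain the maximum there.
On the event $\{\phi(T_k)\ge x\}=\{T_k\ge y_x\}$, the likelihood ratio of $u_x$ to $b$ is at least $e^x$.
By Markov's inequality, this event has probability at most $e^{-x}$.
Hence $a_k\le2$, and the coefficient of $z^N$ is at most that in $(1-z)^{-2}$, namely $N+1$.
Letting $b'\uparrow\sup\Theta$ proves the bound for $U_A$.

This argument does not use the order of the $\theta_i$.
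Reversing the indices therefore gives the bound for nonincreasing sequences.
Replacing $x$ by $-x$ and $u$ by $-u$ gives both bounds for $L_A$.
Finally, $U_A$ is nondecreasing and $L_A$ is nonincreasing in each of the independent observations.
Harris' inequality gives $\E_\theta[e^{(U_A+L_A)/2}]\le\E_\theta[e^{U_A/2}]\,\E_\theta[e^{L_A/2}]$. \qed

\section{Proofs of Theorem~\ref{th:minimax} and Corollary~\ref{cor:standard}}\label{app:lower}
Put $k=\lfloor n/m\rfloor\ge n/(2m)$, and let $\mathcal R$ be the minimax risk under $H^2$.
The letter $c$ denotes positive absolute constants.

\paragraph{Upper bound.}
The sequence $S_j(I)$ is nondecreasing by \eqref{eq:gf}.
Dropping one order constraint shows that it is submultiplicative.
For a partition with at most $m$ pieces, it follows that
\[
\sum_J\log S_{|J|}(I)\le\sum_J\lceil|J|/k\rceil\log S_k(I)\le3m\log S_k(I).
\]
A constant piece has $S_{|J|}(I_J)=1$, and $\Lambda(\cJ)\le m\log(en/m)$.
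The partition into singletons gives $R(\theta,\cJ)=12n\log2$.
So Theorem~\ref{th:upper} bounds the risk of $\hat\theta$ by $Cr$.

For the lower bound we use the lemmas of Fano and Assouad \citep[Chapter~2]{tsybakov09}.
The latter is needed in the following form.
Suppose that the class contains a cube of sequences, in which each of $K$ disjoint runs of length $q$ freely takes one of two values at distance $\rho=\beta$.
On a run, the losses of any estimate against the two values sum to at least $q(1-e^{-\beta})/2$.
The laws $P,P'$ at adjacent vertices satisfy $\int\min(\rmd P,\rmd P')\ge e^{-2q\beta}/2$.
Averaging over the cube gives
\begin{equation}\label{eq:assouad}
\mathcal R\ge Kq(1-e^{-\beta})e^{-2q\beta}/8 .
\end{equation}

\paragraph{Cost of the change-points.}
The function $\rho$ is unbounded on $\Theta^2$.
Indeed, if $\Theta$ has a finite endpoint, then $\psi$ tends to infinity there by regularity and Fatou's lemma.
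If $\Theta=\mathbb{R}$, then $P_{-u}$ and $P_u$ concentrate on disjoint half-lines as $u\to\infty$.
So we can choose $u,v$ with $\rho(u,v)=1$, and we choose them in $I$ if $\rho(a,b)\ge1$.

The midpoint $e_0=(u+v)/2$ satisfies $\KL(P_{e_0},P_u)+\KL(P_{e_0},P_v)=2\rho(u,v)=2$.
By the triangle inequality for the Hellinger distance, after possibly exchanging $u$ and $v$,
\[
\KL(P_{e_0},P_u)\le2,\qquad1-e^{-\rho(e_0,u)}\ge(1-e^{-1})/4\ge1/7 .
\]
Put $p=\lfloor(m-1)/2\rfloor\ge m/4$ and $l=\lfloor n/p\rfloor\ge n/m$.

Suppose that $l$ exceeds a large absolute constant $l_0$.
Put $q=\lfloor(\log l)/16\rfloor\ge1$ and $M=\lfloor l/q\rfloor\ge\sqrt l$.
In each of $p$ disjoint intervals of length $l$, select one of $M$ disjoint runs of length $q$.
Set the parameter to $e_0$ on the selected runs and to $u$ elsewhere.
Such a sequence has at most $2p+1\le m$ constant pieces.
At most $2^pM^{p/2}$ selections differ from a given one in at most $p/2$ intervals.
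A greedy choice thus gives at least $(\sqrt M/2)^p$ sequences with pairwise $H^2\ge pq/7$.
Each has divergence at most $2pq$ from the constant sequence $u$.
By Fano's inequality, every test among them has maximal error probability at least
\[
1-\frac{2pq+\log2}{p\log(\sqrt M/2)}\ge\frac14 .
\]
Hence $\mathcal R\ge cp\log l$.

If $l\le l_0$, then $n/m\le l_0$.
Let the first $m-1$ coordinates range over $\{u,v\}$ and keep the others constant.
Then \eqref{eq:assouad} gives $\mathcal R\ge cm$.
In both cases,
\begin{equation}\label{eq:cp}
\mathcal R\ge cm\log(en/m).
\end{equation}

\paragraph{Cost of the monotone pieces.}
Let $1\le\Phi\le k$ and $\beta=\Phi/(2k)\le1/2$.
Starting at the left endpoint $u_0$ of $I$, choose successive points $u_j\in I$ with $u_j>u_{j-1}$ and $\rho(u_{j-1},u_j)=\beta$ for as long as possible.
By compactness, the process ends at some $u_N$.
It divides $I$ into at most $N+1$ cells whose endpoints have $\rho\le\beta$.

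Put $q=\lfloor k/\Phi\rfloor$ and $K=\min(N,\lfloor\Phi\rfloor)$, so that $1/4\le q\beta\le1/2$ and $Kq\le k$.
Take $m$ pieces of length at least $k$.
Begin each with $K$ runs of length $q$, where the $j$th run has the value $u_{j-1}$ or $u_j$, and fill the rest with $u_K$.
All these sequences are nondecreasing in $I$ on each piece.
By \eqref{eq:assouad}, $\mathcal R\ge cmK$.
Together with \eqref{eq:cp}, this gives
\begin{equation}\label{eq:cells}
\mathcal R\ge cm\min(N+1,\Phi).
\end{equation}

\paragraph{Number of cells.}
Consider a cell $[u,v]$.
The Jensen gap $(1-\alpha)\psi(u)+\alpha\psi(v)-\psi((1-\alpha)u+\alpha v)$ is concave in $\alpha\in[0,1]$ and vanishes at both ends.
It is therefore at most $2\rho(u,v)\le2\beta$.
So the joint densities of $j$ draws satisfy $p_t\le e^{2j\beta}\max(p_u,p_v)$ for $u\le t\le v$.
The total variation distance between $p_u$ and $p_v$ is at most $(1-e^{-2j\beta})^{1/2}\le\sqrt{2j\beta}$.
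By the first display in the proof of Theorem~\ref{th:exact},
\[
1+d_j([u,v])\le e^{2j\beta}\big(1+\sqrt{2j\beta}\big).
\]
Hence $d_j([u,v])\le17\sqrt{j\beta}$ if $j\beta\le1$.
By its definition, $d_j$ is subadditive in $j$.
Since $\lfloor1/\beta\rfloor\ge1/(2\beta)$, we get $d_j([u,v])\le17(2j\beta+1)\le51j\beta$ if $j\beta>1$.
As $d_j$ is additive over the cells, \eqref{eq:chernoff} with $s=\beta$ gives
\[
\log S_k(I)\le k\beta+(N+1)(17\sqrt\pi+51)\le\Phi/2+82(N+1).
\]
Now take $\Phi=\min(k,\log S_k(I))$.
If $\Phi\ge1$, then $N+1\ge\Phi/164$, and \eqref{eq:cells} gives $\mathcal R\ge cm\Phi$.
If $\Phi<1$, the same bound follows from \eqref{eq:cp}.
Since $r\le2m\Phi+m\log(en/m)$, we conclude that $\mathcal R\ge cr$.
When $\rho(a,b)\ge1$, all sequences used above lie in $I^n$. \qed

\paragraph{Proof of Corollary~\ref{cor:standard}.}
The upper bound follows from Corollary~\ref{cor:rate} and the partition into singletons.
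For the lower bound, choose a compact $I$ with $V(I)=V/m$, so that the class contains $\mathcal P_n(m,I)$.
At Fisher distance $x$, the value of $\rho$ is $x^2/8$ for the normal and Poisson families, $-\log\cos(x/2)$ for the Bernoulli family, and $\frac12\log\cosh(x/\sqrt2)$ for the chi-square family.
In each case, a cell has Fisher length at most $C\sqrt\beta$.
Take $\Phi=\min\{k,(kV^2/m^2)^{1/3}\}$.
If $\Phi\ge1$, then $N+1\ge cV/(m\sqrt\beta)\ge c\Phi$.
Thus \eqref{eq:cp} and \eqref{eq:cells} give $\mathcal R\ge c(m\Phi+m\log(en/m))$, and for $\Phi<1$ this follows from \eqref{eq:cp} alone.
Finally, $2m\Phi\ge\min\{n,(nV^2)^{1/3}\}$. \qed

\section{Proof of Theorem~\ref{th:peaks}}\label{app:peaks}
Let $\mathcal D\subset\Theta^n$ be the convex set of sequences that respect $\cJ$, and put $\tilde\ell=\sup_{\mathcal D}\ell=\ell(\tilde\theta_\cJ)$.
Fix a directed partition $\cJ'$.
For each $A\in\cJ\wedge\cJ'$ we define a variable $Q_A$, taking all suprema in $U$ and $L$ in the direction that $\cJ'$ assigns to $A$.
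\begin{itemize}
\item If the two partitions give $A$ the same direction, put $Q_A=U_A+L_A$.
\item Otherwise, let $Q_A$ be the maximum of $U_{A_1}+L_{A_2}$ over the $|A|+1$ ways of cutting $A$ into two intervals. Here $A_1$ is the left part if $\cJ$ labels $A$ nondecreasing, and the right part otherwise. An empty part contributes zero.
\end{itemize}
In both cases, Lemma~\ref{lem:excess} gives $\E_\theta[e^{Q_A/2}]\le(1+w(A))^3$.
Put $Q(\cJ')=\sum_AQ_A$.

Let $t\in\Theta^n$ respect $\cJ'$.
If the directions disagree on $A$, cut it into $A_1=\{i\in A:t_i\ge\theta_i\}$ and $A_2=A\setminus A_1$.
This is one of the cuts above.
Because $t$ and $\theta$ move in opposite directions, $t\ge b_{A_1}$ on $A_1$ and $t\le a_{A_2}$ on $A_2$.
On each resulting interval, cut or uncut, truncate $t$ to the range of $\theta$ there, and call the result $\bar t$.
It is constant on each part of a cut interval, so $\bar t\in\mathcal D$.

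The sequence $(t+\bar t)/2$ has the same truncation $\bar t$, and on each interval it is monotone in the direction of $t$.
By \eqref{eq:split}, $\ell((t+\bar t)/2)\le\ell(\bar t)+Q(\cJ')$.
For $s\in\mathcal D$ we also have $\ell((s+\bar t)/2)\le\tilde\ell$.
Adding the two instances of \eqref{eq:mid} gives
\[
\tfrac12H^2(s,t)\le B(s,\bar t)+B(\bar t,t)\le\tilde\ell-\tfrac12\ell(s)-\tfrac12\ell(t)+Q(\cJ').
\]
Let $s\to\tilde\theta_\cJ$ and $t\to\hat\theta^\pm$ as in Remark~\ref{rem:boundary}.
The definition of $\hat\theta^\pm$ then yields
\[
\tfrac12H^2(\tilde\theta_\cJ,\hat\theta^\pm)\le Z':=\max_{\cJ'}\big(Q(\cJ')-12\Lambda(\cJ')\big)+12\Lambda(\cJ).
\]
A partition $\cJ'$ has at most $e^{\Lambda(\cJ')}$ labelings.
Summing over undirected partitions and using \eqref{eq:kraft}, we obtain
\[
\E_\theta[e^{Z'/2}]\le\sum_{\cJ'}e^{\Lambda(\cJ')}\,e^{3\Lambda(\cJ)+3\Lambda(\cJ')}\,e^{6\Lambda(\cJ)-6\Lambda(\cJ')}\le e^{9\Lambda(\cJ)}.
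\]
Hence $\E_\theta[Z']\le18\Lambda(\cJ)$, which proves the first bound.

For the second, \eqref{eq:mid} and the convexity of $\mathcal D$ give $2B(\theta,\tilde\theta_\cJ)\le\tilde\ell-\ell(\theta)$.
Inequalities \eqref{eq:inside} and \eqref{eq:clip} with $\cJ'=\cJ$ remain valid after reversing the nonincreasing pieces.
With Lemma~\ref{lem:excess} and Jensen's inequality, they give
\[
\E_\theta[\tilde\ell-\ell(\theta)]\le\sum_{J\in\cJ}\log S_{w(J)}(I_J)+4\Lambda(\cJ).
\]
The claim follows from $H^2(\theta,\hat\theta^\pm)\le2B(\theta,\tilde\theta_\cJ)+2H^2(\tilde\theta_\cJ,\hat\theta^\pm)$. \qed

\end{document}
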